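# Power spectrum analysis with a fixed number of sums: The smallest worst-case error-bars for atomic force microscope cantilevers, with bounds for optical tweezers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The thermal power spectrum of an AFM cantilever can be fitted by a closed formula in eight sums over the spectral values. That formula, due to Nørrelykke and Flyvbjerg, works for any selection of frequencies. Its variance is $(n+3)/(n+1)$ times the Cramér–Rao bound, where $n$ is the number of spectra averaged. We determine how far this factor can be lowered.

We assume independent gamma-distributed spectral values and take the limit of many frequencies. We admit every differentiable formula in $M$ sums that is consistent for all fitting ranges. The summands must be smooth in frequency and obey an integrability condition, but are otherwise arbitrary. For $M\ge8$, the smallest factor that can be guaranteed for all cantilevers, fitting ranges, and combinations of parameters is exactly

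$$1+\frac{n}{\binom{n+L}{L}-n-1},\qquad L=\lfloor\sqrt{M+1}\rfloor-1 .$$

Seven sums guarantee no finite factor. Thus the known formula is optimal, and six more sums do not help. With fifteen sums the factor drops to $1+6/[(n+1)(n+5)]$. Explicit formulas attain the bound for every $M\ge8$.

For the Lorentzian spectrum of optical tweezers, the known five-sum formula is optimal in the same sense among formulas with at most six sums, provided the band starts at zero frequency and the expected summands are analytic in the squared frequency.

## I. Introduction

Atomic force microscope (AFM) cantilevers and optical tweezers are commonly calibrated from the power spectrum of their thermal motion. The fit need not involve a numerical search. Berg-Sørensen and Flyvbjerg expressed the parameters of a Lorentzian through five sums over the spectrum [1]. Nørrelykke and Flyvbjerg removed the amplitude bias of that formula and gave an eight-sum formula for the damped oscillator [2]. In such a *once-and-for-all* fit, a contaminated stretch of frequencies is discarded by subtracting its terms from the sums. The formula stays the same.

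This convenience costs a factor $(n+3)/(n+1)$ in variance relative to maximum likelihood estimation [2]. Would better sums, or a better use of them, cost less? We answer this question for the oscillator, for every number of sums with summands smooth in frequency. The criterion is the asymptotic variance in the worst case over parameters and fitting ranges. For the Lorentzian we obtain the same improved formulas and partial lower bounds.

Several related methods exist. Yates, Labuda, and Lysy come close to the Cramér–Rao bound by fitting the logarithm of a binned AFM spectrum numerically [3]. Huggins, Adams, and Broderick summarize generalized linear models by polynomial sums, which approximate the log-likelihood on a bounded range [4]. Teplitsky and Zimmerman study closed-form estimators from surrogate estimating equations, including gamma regression with logarithmic link [5]. We know of no earlier lower bound of the kind proved here.

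We use two classical ideas: the information available from a linear space of statistics is found by projecting the score onto it [6], and one Newton step from a good starting value is asymptotically as good as solving an estimating equation [7]. The results are stated in the main text and proved in Appendices A–F.

## II. Power spectra

Let $x=f^2$, where the frequency $f\ge0$ lies in a fixed compact band. Let $X$ be the corresponding interval of $x$-values. A cantilever with mass $m$, friction coefficient $\gamma$, and resonance frequency $f_0$ has the non-aliased spectrum [2]

$$\frac1{P_x}=\frac{2\pi^2}{k_{\rm B}T}\left[\frac{(2\pi m)^2}{\gamma}(x-f_0^2)^2+\gamma x\right]=a+bx+cx^2 .\tag{1}$$

Here $a,c>0$ and $b>-2\sqrt{ac}$. For optical tweezers, $1/P_x=a+bx$ with $a,b>0$.

We write both cases as $1/P_x=\theta\cdot\phi$, with $\phi=(1,\dots,x^d)^{\mathsf T}$. The degree is $d=2$ for cantilevers and $d=1$ for tweezers.

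## III. Statistical properties of the experimental power spectrum

We adopt the statistical model of [2] throughout. The frequencies lie on a grid with spacing $\Delta f$, and the average of $n$ experimental spectra is

$$y_f=P_x\,u_f .$$

The $u_f$ are independent copies of a gamma-distributed variable $u$ with shape $n$ and expectation value $\langle u\rangle=1$.

A *fitting range* $B$ is a finite union of closed intervals of positive length in the band. It contains $K$ grid frequencies. We let $\Delta f\to0$ with $n$, $\theta$, and $B$ fixed. The score of one spectral value and the Fisher information (multiplied by $\Delta f$) are

$$Z=n\phi\,(P_x-y),\qquad \mathcal I=\int_B\langle ZZ^{\mathsf T}\rangle\,df=n\int_B\phi\phi^{\mathsf T}P_x^2\,df .$$

## IV. Once-and-for-all fitting

### A. Formulas and their error-bars

Define

$$S_{p,q}=\frac1K\sum_{f\in B}x^py_f^q,\qquad \mathbf S=(S_{i+j,2})_{i,j=0}^d,\qquad \mathbf s=(S_{i,1})_{i=0}^d .$$

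The formula of [2] is

$$\tilde\theta=\frac{n+1}{n}\,\mathbf S^{-1}\mathbf s .\tag{2}$$

More generally, a *once-and-for-all formula with $M$ sums* is an estimator

$$\hat\theta=F(\Sigma_0,\dots,\Sigma_M),\qquad \Sigma_j=\Delta f\sum_{f\in B}H_j(x,y_f).$$

We set $H_0=1$, so the number of terms is supplied free of charge. The functions $F$ and $H=(H_0,\dots,H_M)$ may depend on $n$ and on the band, but not on $\theta$, $B$, or $\Delta f$. We impose two conditions.

**Regularity.** Each $H_j$ is measurable in $y$ and infinitely differentiable in $x$. Each $x$-derivative, order zero included, is bounded on $X$ by a function of $y$ that is square-integrable under every gamma distribution of shape $n$.

**Consistency.** For every $\theta$ and $B$, the function $F$ is differentiable at the limiting value $t(\theta,B)=\int_B\langle H\rangle\,df$ of the sums, and

$$F(t(\theta,B))=\theta .\tag{3}$$

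Regularity gives Lindeberg's condition and makes the error of the Riemann sums $O(\Delta f)$. By the central limit theorem and propagation of errors, $(\hat\theta-\theta)/\sqrt{\Delta f}$ is asymptotically Gaussian with mean zero and covariance

$$\mathbf C=\int_B\operatorname{cov}(\Psi)\,df,\qquad \Psi=F'(t(\theta,B))\,H .$$

Let $\rho(\theta)\in[1,\infty]$ be the smallest number such that, in the sense of symmetric matrices,

$$\mathbf C\le\rho(\theta)\,\mathcal I^{-1}\quad\text{for every }B.$$

We call $\rho=\sup_\theta\rho(\theta)$ the *variance factor* of the formula. It is the worst ratio of variance to Cramér–Rao bound, over all spectra, fitting ranges, and combinations of parameters.

### B. From quadratic to higher-order sums

For $L\ge1$ put

$$\sigma_L=\binom{n+L}{L}-1,\qquad \rho_L=\frac{\sigma_L}{\sigma_L-n}.$$

The first values are

$$\rho_1=\infty,\qquad \rho_2=\frac{n+3}{n+1},\qquad \rho_3=1+\frac6{(n+1)(n+5)} .$$

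Let $\ell_k(u)$ be the Laguerre polynomial of degree $k$ and parameter $n-1$, evaluated at $nu$. For $L\ge2$ define coefficients $\alpha_q$ by

$$\psi_L(u)=1-u-\frac1{\sigma_L}\sum_{k=1}^L\ell_k(u)=\sum_{q=1}^L\alpha_qu^q .\tag{4}$$

The constant term cancels (Appendix B). Therefore

$$\mathbf R_L(\theta)=\frac1K\sum_{f\in B}\phi\sum_{q=1}^L\alpha_q(\theta\cdot\phi)^{q-1}y_f^q$$

is a polynomial in $\theta$. Its coefficients involve only the $S_{p,q}$ with $1\le q\le L$ and $0\le p\le dq$.

**Result 1.** *For $L\ge2$,*

$$\hat\theta_L=\tilde\theta+\rho_L\,\frac{n+1}{n}\,\mathbf S^{-1}\mathbf R_L(\tilde\theta)\tag{5}$$

*is a once-and-for-all formula. It uses $L(L+2)$ sums for cantilevers and $L(L+3)/2$ for tweezers. It has $\mathbf C=\rho_L\mathcal I^{-1}$ for every $\theta$ and every fitting range.*

For $L=2$ the correction vanishes, and Eq. (2) is recovered. For $L=3$,

$$\psi_3(u)=\frac{(n+1)(2n+7)u-3n(n+3)u^2+n^2u^3}{n^2+6n+11}.$$

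With the help of Eq. (2), Eq. (5) then reduces to

$$\hat\theta_3=\frac{3\tilde\theta+n\,\mathbf S^{-1}\mathbf w}{n+5},\qquad w_p=\sum_{i,j=0}^d\tilde\theta_i\tilde\theta_j\,S_{p+i+j,3},\quad p=0,\dots,d.\tag{6}$$

## V. How small can the error-bars be?

### A. Results for AFM cantilevers

Our main result is that no other regular summands do better than those of Eq. (5).

**Result 2.** *Let $L\ge1$. Every once-and-for-all formula for the cantilever spectrum with*

$$M<(L+1)(L+3)$$

*sums has $\rho\ge\rho_L$. More precisely, fix any mass and temperature, and any $f_0$ in an open dense subset of the band that depends only on the summands. Then $\liminf_{\gamma\to0}\rho(\theta)\ge\rho_L$.*

The bound is thus already forced by a single cantilever whose damping is reduced. Results 1 and 2 together give the smallest variance factor for every $M$. The first steps are:

| Number of sums | Smallest $\rho$ | $n=1$ | $n=4$ | $n=16$ |
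|---|---|---|---|---|
| up to 7 | $\infty$ | $\infty$ | $\infty$ | $\infty$ |
| 8 to 14 | $\rho_2$ | 2 | 1.400 | 1.118 |
| 15 to 23 | $\rho_3$ | 1.500 | 1.133 | 1.017 |
| 24 to 34 | $\rho_4$ | 1.333 | 1.062 | 1.003 |

For fixed $n$ and $M\to\infty$, the smallest excess variance is $\rho-1\sim n\cdot n!\,M^{-n/2}$.

The proof runs as follows. A formula that is precise for all fitting ranges must approximate the score at each separate frequency (Appendix C). We magnify the frequency axis around a sharp resonance (Appendix D) and average over scales. The approximation then becomes a combination of positive integer powers of $u$. To beat $\rho_L$, at least $L+1$ different powers are needed (Appendix A), and the $q$th power costs $2q+1$ sums (Appendix E).

### B. Results for optical tweezers

**Result 3.** *Consider the Lorentzian on a band that starts at $f=0$. Suppose that each $\langle H_j(x,Pu)\rangle$ is real-analytic in $x\in X$ for every $P>0$. For $L\ge1$, a once-and-for-all formula with $M<2L+3$ sums has $\rho\ge\rho_L$.*

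Under these assumptions, four sums guarantee no finite factor, and six do no better than the five in Eq. (2). Nine sums do better, by Eq. (6). We have not determined the exact optimum for tweezers when $M\ge7$.

If the degree of the summands is limited instead of their number, the answer is exact for both instruments.

**Result 4.** *Consider the cantilever spectrum, or the Lorentzian on a band that starts at $f=0$. If all summands of a once-and-for-all formula are polynomials of degree at most $L$ in $y$, then $\rho\ge\rho_L$, whatever their number.*

In particular, no regular frequency weights on $1$, $y_f$, and $y_f^2$ improve the variance factor of Eq. (2).

### C. Scope of the bounds

The lower bounds concern formulas that see the fitting range only through the sums. Maximum likelihood estimation needs only the data sums $S_{p,1}$, but it also evaluates $\sum_f\phi P_x$ over the retained frequencies for each trial value of $\theta$. It is not restricted by our results, and neither is a formula tailored to one fitting range.

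The bounds are worst-case statements, so they allow better precision for particular spectra. They also treat $n$ as given. Averaging more spectra lowers every finite $\rho_L$, at the cost of frequency resolution.

## VI. Summary and conclusion

The following statements hold in the model of Section III, for formulas as defined in Section IV A.

1. For cantilevers, eight sums are necessary for a finite variance factor. The factor $(n+3)/(n+1)$ of [2] cannot be lowered with fourteen sums or fewer.
2. Further improvements occur exactly at $15,24,35,\dots$ sums, and Eq. (5) attains each of them.
3. Equation (6) is the first improvement. For $n=16$ it reduces the asymptotic excess variance from 11.8% to 1.7%, for both instruments and every fitting range.
4. For tweezers on a band starting at zero, Eq. (2) is optimal among formulas with summands quadratic in the spectral values. It is also optimal among formulas with at most six sums whose expected summands are analytic in $f^2$.

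## Appendix A: Laguerre expansions

Put $\beta_k=\binom{n+k-1}{k}$, so that $\sum_{k=1}^L\beta_k=\sigma_L$. We use the standard identities [8]

$$\langle\ell_j\ell_k\rangle=\beta_k\delta_{jk},\qquad \ell_k(0)=\beta_k,\qquad \ell_0=1,\qquad\ell_1=n(1-u),$$

$$z^{-n}e^{-nu(1/z-1)}=\sum_{k\ge0}\ell_k(u)(1-z)^k,\qquad 0<z<2 .$$

The left-hand side is the density of $zu$ relative to that of $u$. The series converges in mean square, because $\sum_k\beta_k(1-z)^{2k}=[z(2-z)]^{-n}$. For square-integrable $g$ we therefore have

$$\langle g(zu)\rangle=\sum_{k\ge0}\langle g\ell_k\rangle(1-z)^k,\qquad \sum_{k\ge0}\frac{\langle g\ell_k\rangle^2}{\beta_k}\le\langle g^2\rangle .\tag{A1}$$

For $0\le\delta<1$, let $\mathcal A$ be the set of functions on $(0,2)$ of the form

$$h(z)=1-z-\sum_{k\ge1}e_k(1-z)^k,\qquad \sum_{k\ge1}\frac{e_k^2}{\beta_k}\le\frac\delta n .\tag{A2}$$

This set is convex, does not contain the zero function, and all its members vanish at $z=1$. By the Cauchy–Schwarz inequality, it is uniformly bounded on compact subsets of $(0,2)$. It is closed under pointwise limits of sequences, since the coefficients range over a weakly compact ball in a Hilbert space and evaluation at $z$ is weakly continuous.

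We shall take $\delta=1-1/\rho$. Then $\rho<\rho_L$ is equivalent to $\delta<n/\sigma_L$. Note that every member of $\mathcal A$ satisfies

$$\sum_{k=1}^L|e_k|\le\sqrt{\delta\sigma_L/n}.\tag{A3}$$

The following lemma is in the spirit of Smith's comparison theorem for Descartes systems [9]. We prove it directly.

**Lemma 1.** *If $\mathcal A$ contains $h(z)=\sum_{j=1}^Lc_jz^{q_j}$, with integers $1\le q_1<\dots<q_L$, then $\delta\ge n/\sigma_L$.*

*Proof.* Define $\lambda_k$ by the polynomial identity

$$\prod_{j=1}^L\left(1-\frac q{q_j}\right)=\sum_{k\ge0}(-1)^k\lambda_k\binom qk .\tag{A4}$$

Build the product one factor at a time, starting from $(\lambda_k)=(1,0,0,\dots)$. Since $q\binom qk=k\binom qk+(k+1)\binom q{k+1}$, the $j$th factor leaves $\lambda_0=1$ and replaces $\lambda_k$, for $k\ge1$, by

$$\lambda_k'=\left(1-\frac k{q_j}\right)\lambda_k+\frac k{q_j}\lambda_{k-1}.$$

This is zero for $k>j$. For $k\le j\le q_j$ it is a convex combination. By induction, $\lambda_k\le\lambda'_k\le\lambda_{k-1}$, so the sequence stays non-negative and non-increasing. At the end, $\lambda_1\ge1/q_1>0$ and $\lambda_k=0$ for $k>L$.

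Consider the linear functional on polynomials that sends $(1-z)^k$ to $\lambda_k$. It sends $z^q$ to the value of Eq. (A4), so it annihilates $h$. Applying it to Eq. (A2) gives

$$\lambda_1=\sum_{k=1}^L\lambda_ke_k\le\lambda_1\sum_{k=1}^L|e_k| .$$

Equation (A3) completes the proof. ∎

We say that a function of $P>0$ has *order $q$* if it is $O(P^q)$ but not $o(P^q)$ as $P\to0$. Functions of different orders are linearly independent, and the constant 1 has order zero.

**Lemma 2.** *Let $\delta<n/\sigma_L$, and let $g_1,g_2,\dots$ be finitely many continuous functions on $(0,\infty)$. Suppose that*

$$h_s(z)=\sum_{q\ge1}s^qg_q(z/s)$$

*belongs to $\mathcal A$ for every $s>0$. Then $g_q$ has order $q$ for at least $L+1$ values of $q$.*

*Proof.* Write $g_q(P)=P^qw_q(P)$. For each $P$, the polynomial $\sum_qz^qw_q(P)$ equals $h_{z/P}(z)$. It is therefore bounded on $\frac12\le z\le\frac32$, uniformly in $P$. Its degree is bounded, so its coefficients $w_q(P)$ are bounded uniformly in $P$.

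The average of $h_{e^t}$ over $0\le t\le t_*$ lies in $\mathcal A$, being a pointwise limit of convex combinations. It equals

$$\sum_qz^q\,\frac1{t_*}\int_0^{t_*}w_q(ze^{-t})\,dt .$$

Since $w_q$ is bounded, replacing $z$ by 1 inside the integral changes each coefficient by $O(|\ln z|/t_*)$. Along a suitable sequence $t_*\to\infty$, the coefficients thus tend to constants $c_q$, and $\sum_qc_qz^q\in\mathcal A$.

By Lemma 1, at least $L+1$ of the $c_q$ are non-zero. For these $q$, the function $w_q(P)$ cannot tend to zero as $P\to0$. ∎

## Appendix B: Covariance matrix of the improved formulas

We prove Result 1. The identities of Appendix A give $\psi_L(0)=0$, $\langle\psi_L\rangle=0$, and

$$\langle\psi_L^2\rangle=\frac1n-\frac1{\sigma_L}=\frac1{n\rho_L},\qquad \langle u\psi_L'(u)\rangle=-\langle\psi_L\ell_1\rangle=-\frac1{\rho_L}.$$

The second relation follows by differentiating Eq. (A1) at $z=1$.

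Let $\tilde{\mathbf S}=\lim K^{-1}\sum_f\phi\phi^{\mathsf T}P_x^2$, which is positive definite. In probability, $\mathbf S\to(1+1/n)\tilde{\mathbf S}$ and $\mathbf s\to\tilde{\mathbf S}\theta$. At the true parameter,

$$\mathbf R_L(\theta)=\frac1K\sum_f\phi P_x\psi_L(u_f)\to0,$$

$$\mathbf R_L'(\theta)=\frac1K\sum_f\phi\phi^{\mathsf T}P_x^2\,[u_f\psi_L'(u_f)-\psi_L(u_f)]\to-\tilde{\mathbf S}/\rho_L .$$

Equation (5) is thus a rational function of the sums that is differentiable at their limit and equals $\theta$ there. Its summands are monomials, hence regular.

We have $\tilde\theta-\theta=O(K^{-1/2})$ in probability. When $\mathbf R_L(\tilde\theta)$ is expanded around $\theta$, the terms linear in $\tilde\theta-\theta$ cancel in Eq. (5). In probability, this leaves

$$\hat\theta_L-\theta=\rho_L\tilde{\mathbf S}^{-1}\mathbf R_L(\theta)+o(K^{-1/2}).$$

The asymptotic covariance of $\mathbf R_L(\theta)$ is $\tilde{\mathbf S}/(nK\rho_L)$, so that of $\hat\theta_L$ is $\rho_L(nK\tilde{\mathbf S})^{-1}$. Finally, $nK\Delta f\,\tilde{\mathbf S}\to\mathcal I$. ∎

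## Appendix C: From all fitting ranges to each frequency

Let $V$ be the space of functions

$$\tau(x,P)=\langle\psi(x,Pu)\rangle,\qquad \psi\in\operatorname{span}(H_0,\dots,H_M).$$

It contains 1 and has dimension at most $M+1$. Up to a power of $P$, these functions are Laplace transforms in the variable $n/P$. By regularity, they and all their $x$-derivatives are analytic in $P>0$ and jointly continuous.

**Lemma 3.** *Suppose $\rho(\theta)\le\rho<\infty$, and put $\delta=1-1/\rho$. For every polynomial $r=v\cdot\phi$ there is a $\tau\in V$ such that, as a function of $z$,*

$$\tau(x,zP_x)\in r(x)P_x\,\mathcal A\qquad\text{for every }x\in X.\tag{C1}$$

*Proof.* Fix $B$. Add a short interval to $B$ at a frequency outside it, or remove one at an interior frequency. If the interval has length $\epsilon$, then $t(\theta,B)$ changes by $\pm\epsilon\langle H(x,P_xu)\rangle+o(\epsilon)$. By Eq. (3), $F$ does not change. Hence

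$$\langle\Psi(x,P_xu)\rangle=0$$

at these frequencies, and by continuity at all frequencies in the band. Differentiating Eq. (3) with respect to $\theta$ shows that $\int_B\langle\Psi Z^{\mathsf T}\rangle\,df$ is the identity matrix.

Let $W$ consist of those $\psi\in\operatorname{span}(H_j)$ with $\langle\psi(x,P_xu)\rangle=0$ for all $x$. We identify two such functions if they agree almost surely for every $x$. Put

$$\Phi(\psi,x)=\big\langle[\psi(x,P_xu)-rP_x(1-u)]^2\big\rangle-\frac\delta n\,r^2P_x^2 .$$

This is continuous in $x$ and a convex quadratic polynomial in $\psi$. The function $\psi_B=v^{\mathsf T}\mathcal I\Psi/(n\rho)$ lies in $W$. Since $rP_x(1-u)=v\cdot Z/n$ and $\mathbf C\le\rho\mathcal I^{-1}$,

$$n^2\int_B\Phi(\psi_B,x)\,df=\frac{v^{\mathsf T}\mathcal I\mathbf C\mathcal Iv}{\rho^2}+\left(1-\frac2\rho-\delta\right)v^{\mathsf T}\mathcal Iv\le0 .\tag{C2}$$

For a probability measure $\mu$ on $X$, let $G(\mu)=\inf_{\psi\in W}\int\Phi\,d\mu$. This function is finite and concave. By Eq. (C2), $G\le0$ at the normalized measures $df$ on fitting ranges, and these measures are weakly dense.

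If $\mu$ has full support, the quadratic part of $\int\Phi\,d\mu$ is positive definite on $W$. Then $G$ is weakly continuous at $\mu$, so $G(\mu)\le0$. For general $\mu$, take $\mu_0$ of full support. Concavity gives

$$(1-\epsilon)G(\mu)+\epsilon G(\mu_0)\le G\big((1-\epsilon)\mu+\epsilon\mu_0\big)\le0,$$

and again $G(\mu)\le0$.

We now use the minimax theorem [10]: supremum and infimum may be exchanged for a function that is continuous and concave on a compact convex set in one variable, and continuous and convex on a convex set in the other. It gives

$$\inf_{\psi\in W}\max_{x\in X}\Phi(\psi,x)=\sup_\mu G(\mu)\le0 .$$

The infimum is attained, because $\max_x\Phi$ is continuous and tends to infinity with $\psi$ in the finite-dimensional space $W$. Thus one $\psi\in W$ has $\Phi(\psi,x)\le0$ for all $x$. Equation (A1) turns this into Eq. (C1). ∎

## Appendix D: Magnifying the frequency axis

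**Lemma 4.** *For every $x_0$ in an open dense subset of the interior of $X$, there are finitely many spaces $U_0,U_1,\dots$ of analytic functions of $P>0$ with these properties.*

*(a) $1\in U_0$ and $\sum_p\dim U_p\le M+1$.*

*(b) Let $\tau^\epsilon\in V$ for a sequence $\epsilon\to0$. Suppose $\tau^\epsilon(x_0+\epsilon\xi,P)$ stays bounded on some rectangle in $\xi>0$, $P>0$. Then a subsequence converges, locally uniformly in $\xi\in\mathbb R$ and $P>0$, to $\sum_p\xi^p\tau_p(P)$ with $\tau_p\in U_p$.*

*(c) $U_0\supseteq U_1\supseteq U_2\supseteq\cdots$.*

*If the members of $V$ are analytic in $x$, then (a) and (b) also hold at the left end point of $X$, with $\xi\ge0$.*

*Proof.* Define

$$V_p(x)=\{\tau\in V:\ \partial_x^k\tau(x,\cdot)=0\text{ for all }k<p\},$$

$$U_p=\{\partial_x^p\tau(x_0,\cdot):\ \tau\in V_p(x_0)\}.$$

Then $U_p\cong V_p(x_0)/V_{p+1}(x_0)$, which proves (a).

At any given point, $V_p(x)$ is cut out by finitely many independent functionals $\tau\mapsto\partial_x^k\tau(x,P_i)$. They depend smoothly on $x$ and remain independent nearby. Hence $\dim V_p(x)$ is upper semicontinuous, and so locally constant on an open dense set. On that set the same functionals cut out $V_p(x)$ locally, so the space varies smoothly. Choose $x_0$ where this holds for all $p\le M+2$.

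For $p\le M+1$, any member of $V_{p+1}(x_0)$ extends to a smooth family $\tau^{(x)}\in V_{p+1}(x)$. Let $\dot\tau^{(x)}\in V$ be its derivative with respect to the superscript. Differentiating the conditions that define $V_{p+1}(x)$ gives

$$(\partial_x^k\dot\tau^{(x)})(x,\cdot)=-(\partial_x^{k+1}\tau^{(x)})(x,\cdot),\qquad k\le p ,$$

where $\partial_x$ acts on the first argument only. The cases $k<p$ show that $\dot\tau^{(x)}\in V_p(x)$. The case $k=p$ then shows that $U_{p+1}\subseteq U_p$.

Since $\dim V\le M+1$, some $J\le M+1$ has $V_J(x)=V_{J+1}(x)$ near $x_0$. By the preceding step, the derivative of every smooth family in $V_J(x)$ lies in $V_J(x)$. This space is therefore independent of $x$ near $x_0$, and its members vanish identically there. Hence $U_p=0$ for $p\ge J$, which completes (c). In the analytic case the spaces $V_p(x_0)$ have trivial intersection at every $x_0$, so $V_J(x_0)=0$ for some $J$.

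For (b), choose for each $p<J$ a basis $(b_{p,i})$ of a complement of $V_{p+1}(x_0)$ in $V_p(x_0)$. Near $x_0$ we can write

$$\tau^\epsilon=\sum_{p,i}c^\epsilon_{p,i}\,\epsilon^{-p}b_{p,i}.$$

By Taylor's theorem, locally uniformly,

$$\epsilon^{-p}b_{p,i}(x_0+\epsilon\xi,P)\to\frac{\xi^p}{p!}\,\partial_x^pb_{p,i}(x_0,P).$$

These limits are linearly independent on every rectangle, by analyticity in $P$. The coefficient vectors $c^\epsilon$ must therefore be bounded. Otherwise, dividing by their norms and passing to a subsequence would give a linear relation among the limits. A convergent subsequence of $c^\epsilon$ proves (b). ∎

## Appendix E: Lower bound for AFM cantilevers

We prove Result 2. Fix the mass and temperature, and let $x_0=f_0^2$ be as in Lemma 4. Suppose that $\rho(\theta)\le\rho<\rho_L$ along a sequence $\gamma\to0$. Then $\delta=1-1/\rho<n/\sigma_L$.

Put $\epsilon^2=\gamma k_{\rm B}T/(8\pi^4m^2)$ and $\xi=(x-x_0)/\epsilon$. Equation (1) becomes

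$$1/P_x=\xi^2+A\epsilon^2x$$

with a fixed $A>0$. Apply Lemma 3 with $r=\xi^2$, and call the resulting function $\tau^\epsilon$.

On the rectangle $1\le\xi\le1.1$, $0.9\le P\le1$, we have $rP_x\le1$ and $z=P/P_x\in[0.9,1.3]$ for small $\epsilon$. By Eq. (C1), $\tau^\epsilon$ stays bounded there. Lemma 4(b) provides a limit $\sum_p\xi^p\tau_p(P)$ with $\tau_p\in U_p$.

Since $r(x_0)=0$, Eq. (C1) and analyticity in $P$ give $\tau^\epsilon(x_0,\cdot)=0$. Hence $\tau_0=0$. For fixed $\xi\neq0$ we have $P_x\to\xi^{-2}$ and $rP_x\to1$. As $\mathcal A$ is closed,

$$\sum_{p\ge1}\xi^p\tau_p(z/\xi^2)\in\mathcal A .$$

Average this over $\xi=\pm\sqrt s$. As $\mathcal A$ is convex,

$$\sum_{q\ge1}s^q\tau_{2q}(z/s)\in\mathcal A\qquad\text{for all }s>0.$$

By Lemma 2, $\tau_{2q}$ has order $q$ for all $q$ in a set $\Lambda$ of at least $L+1$ positive integers. These functions and the constant 1 are linearly independent. By Lemma 4(c), $\tau_{2q}$ belongs to each of the $2q+1$ spaces $U_0,\dots,U_{2q}$. Lemma 4(a) now gives

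$$M\ \ge\ \sum_{q\in\Lambda}(2q+1)\ \ge\ \sum_{q=1}^{L+1}(2q+1)=(L+1)(L+3).$$

This contradicts the assumption on $M$. ∎

## Appendix F: Lower bounds for optical tweezers and for polynomial sums

In both proofs we assume $\rho<\rho_L$, so that $\delta=1-1/\rho<n/\sigma_L$.

*Proof of Result 3.* Use Lemma 4(a,b) at $x_0=0$, with $\xi=x/\epsilon$.

First take $1/P_x=\epsilon+\xi$. Apply Lemma 3 with $r=\xi$ and with $r=1$, and pass to the limit as in Appendix E. We obtain $\tau_p,\bar\tau_p\in U_p$ such that, for all $s>0$,

$$\sum_{p\ge1}s^p\tau_p(z/s)\in\mathcal A,\qquad \sum_{p\ge0}s^{p+1}\bar\tau_p(z/s)\in\mathcal A .$$

By Lemma 2, $U_p$ contains a function of order $p$ for at least $L+1$ values of $p\ge1$. It contains a function of order $p+1$ for at least $L$ values of $p\ge1$. Thus

$$\sum_{p\ge1}\dim U_p\ge2L+1 .\tag{F1}$$

Next fix $P_*>0$, and take $1/P_x=(1+\xi)/P_*$ and $r=1/P_*$. The functions from Lemma 3 are bounded for $0.1\le\xi\le0.2$ and $0.9\le P/P_*\le1$. Lemma 4(b) gives a limit $\chi(\xi,P)$, polynomial in $\xi$, with

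$$(1+\xi)\,\chi\!\left(\xi,\frac{zP_*}{1+\xi}\right)\in\mathcal A\qquad\text{for all }\xi\ge0.\tag{F2}$$

The case $\xi=0$ shows that $\chi(0,\cdot)\in U_0$ is not the zero function, and that it vanishes at $P_*$.

This function is also $O(P)$ as $P\to0$. Indeed, for $P<P_*/2$ the expression $\chi(zP_*/P-1,P)$ is a polynomial in $z$ of bounded degree. By Eq. (F2) it is $O(P)$ uniformly on $[\frac12,\frac32]$, hence also on $[0,\frac32]$. At $z=P/P_*$ it equals $\chi(0,P)$.

Repeat the construction with a new $P_*$ at which the first function does not vanish. This gives two independent members of $U_0$ that are $O(P)$. Together with the constant 1, they show that $\dim U_0\ge3$. Equation (F1) and Lemma 4(a) then give $M\ge2L+3$. ∎

*Proof of Result 4.* For tweezers take $1/P_x=1+x/\epsilon$ and $x_0=0$. For cantilevers take $1/P_x=1+(x-x_0)^2/\epsilon^2$ with any $x_0\in X$. In both cases $P_x\le1$, $P_{x_0}=1$, and $P_x\to0$ for $x\ne x_0$ as $\epsilon\to0$.

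Apply Lemma 3 with $r=1$. The function $\tau^\epsilon(x,zP_x)/P_x$ belongs to $\mathcal A$ and is a polynomial of degree at most $L$ in $z$. Evaluating it at $z=0$ and using Eq. (A3), we find

$$\left|\frac{\tau^\epsilon(x,0)}{P_x}-1\right|\le\omega\equiv\sqrt{\delta\sigma_L/n}<1 .$$

The functions $\tau^\epsilon(\cdot,0)$ are thus uniformly bounded. They lie in a fixed finite-dimensional space of continuous functions, so a subsequence converges uniformly. The limit is at least $1-\omega$ at $x_0$ and zero elsewhere, which contradicts its continuity. ∎
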